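# A short proof for the asymptotic behavior of the minimum risk soft threshold

Claude

*Autonomous unpublished manuscript*

**Abstract**

Jansen and Bultheel studied how the minimum risk soft threshold for a piecewise smooth signal in Gaussian noise grows with the number of samples $N$. We obtain their results from one observation: this threshold also minimizes a convex function, which yields explicit bounds for every $N$. For piecewise polynomials, the threshold is $\sqrt{2\log N}\,\sigma+O(1)$. For piecewise Lipschitz $\alpha$ signals, their formula $\sqrt{2\alpha/(2\alpha+1)}\sqrt{2\log N}\,\sigma$ is always an asymptotic lower bound. It is not always an equivalence, and we determine exactly when it is.

**Keywords:** wavelet, soft threshold, risk, convexity, asymptotics.

**AMS(MOS) Classification:** 62G08, 42C40, 62G20.

## 1 Introduction

Most wavelet coefficients of a piecewise smooth signal are small, so shrinking all coefficients by a common amount $\lambda$ removes much noise and little signal. We are interested in the best value $\lambda^*$ of this threshold. The observations are
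$$y_i=f(i/N)+\eta_i,\qquad i=1,\dots,N=2^J,$$
with independent $N(0,\sigma^2)$ errors. An orthogonal wavelet transform $\tilde W$ turns them into
$$\boldsymbol w=\boldsymbol v+\boldsymbol\omega,$$
where $\boldsymbol v$ holds the noise-free coefficients and $\boldsymbol\omega$ has the same distribution as $\boldsymbol\eta$.

Theorem 1 of Jansen and Bultheel [5] states that $\lambda^*\sim\sqrt{2\log N}\,\sigma$ for piecewise polynomials. Their Theorem 4 states that
$$\lambda^*\sim\tau,\qquad\text{where}\quad \tau=\sqrt{\frac{2\alpha}{2\alpha+1}}\sqrt{2\log N}\,\sigma, \tag{1}$$
for piecewise Lipschitz $\alpha$ signals.

Read literally, the second statement is false. A non-zero step function is piecewise Lipschitz $\alpha$ for every $\alpha$, and it obeys the first statement. The derivation in [5] supposes that $N^{1/(2\alpha+1)+o(1)}$ coefficients outgrow the threshold, and its authors note that otherwise (1) describes only the minimal growth. We prove this minimal growth with no such assumption. We also prove (1) for every signal for which it is true, by giving a necessary and sufficient condition. The assumption of [5] implies that condition.

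The closest work in method is by Mousavi, Maleki and Baraniuk [7, Lemma 3.5]. They show that the risk is quasi-convex by dividing its derivative by a positive function. We borrow this idea and their form of the derivative, but use another divisor, which leads to a convex function whose values can be estimated at once. Lower bounds for $\lambda^*$ can also be found by comparing values of the risk, using estimates of the kind introduced by Donoho and Johnstone [2]; see Jiang and Zhang [6, Lemmas 1 and 2]. Our argument needs no estimate of the risk itself.

Section 2 fixes the setting, and Section 3 bounds $\lambda^*$ for an arbitrary vector $\boldsymbol v$. Sections 4 and 5.1 deduce the two theorems. These proofs use no result from the papers just mentioned. Section 5.2 is a supplement, which shows that (1) holds for almost every signal in the class.

## 2 Risk function and wavelet transform

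### 2.1 Definitions

Soft thresholding replaces each of the $N$ coefficients $w$ by $w_\lambda=\operatorname{sign}(w)(|w|-\lambda)_+$. The risk is
$$\mathrm ER(\lambda)=\frac1N\sum_{i=1}^N r(v_i,\lambda),\qquad r(v,\lambda)=\mathrm E(w_\lambda-v)^2,$$
and $\lambda^*$ minimizes it over $\lambda\ge0$. Dividing the data by $\sigma$ divides $\lambda^*$ by $\sigma$. We therefore take $\sigma=1$ in Section 3 and in all proofs. We write $Z$ for a standard normal variable and $\phi$ for its density.

The zero signal has no finite optimal threshold, so we assume throughout that $\int_0^1f^2>0$.

### 2.2 What we need from the transform

As in [5], the wavelets are compactly supported and have $p$ vanishing moments. Precisely, the rows of $\tilde W$ are divided into levels $j=0,\dots,J-1$, and there is a constant $L$, independent of $N$, with these properties:

1. Level $j$ has at most $L2^j$ rows.
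2. With at most $L$ exceptions per level (scaling and boundary rows), each row is supported on the grid points of an interval in $[0,1]$ of length at most $L2^{-j}$, and annihilates sampled polynomials of degree less than $p$.
3. No point lies in more than $L$ of the intervals of one level.

The periodic fast wavelet transform, taken down to a fixed coarsest level, is an example. Its low-pass steps map polynomial sequences of degree less than $p$ to such sequences, and its high-pass steps annihilate them.

Our signals have finitely many break points. We call a coefficient *regular* if its row is not exceptional and its interval contains no break point. Each level has $O(1)$ other coefficients, so all but $O(\log N)$ coefficients are regular.

Our signals are also bounded and piecewise continuous. By orthogonality and convergence of Riemann sums,
$$\|\boldsymbol v\|^2/N\to\int_0^1f^2>0. \tag{2}$$

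The computations in [5] replace the transform of the samples by the projections $v_i=\sqrt N\langle f,\psi_{j,k}\rangle$. Our proofs cover that model too. Sums over grid points become integrals, and (2) follows from Parseval's identity.

## 3 The minimum risk threshold for a given vector

Fix $\boldsymbol v\ne0$, and define
$$n(s)=\#\{i:v_i>s\}+\#\{i:-v_i>s\},\qquad S=\sum_{i=1}^N\min(v_i^2,1).$$
The function $n$ is non-increasing. For $s\ge0$ it counts the coefficients with $|v_i|>s$, and for $s<0$ it is at least $N$. The number $S$ is the ideal risk of [2].

### 3.1 A convex function with the same minimizer

Since $e^{\lambda^2/2}\phi(s-\lambda)=e^{\lambda s}\phi(s)$, we may put
$$\Lambda(\lambda)=e^{\lambda^2/2}\,\mathrm E\,n(\lambda+Z)=\int_{\mathbb R}e^{\lambda s}n(s)\phi(s)\,ds .$$
The factor $\mathrm E\,n(\lambda+Z)=\sum_i\mathrm P(|w_i|>\lambda)$ is the expected number of coefficients that survive the threshold. In particular, $\Lambda(0)=N$.

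**Lemma 1** *The risk has a unique minimizer $\lambda^*\in(0,\infty)$. The function $\Lambda$ decreases strictly on $[0,\lambda^*]$, and*
$$\int_{\mathbb R}s\,n(s)\,\phi(s-\lambda^*)\,ds=0. \tag{3}$$

**Proof:** Let $w=v+Z$. The error $w_\lambda-v$ equals $Z-\lambda$ if $\lambda-Z<v$, equals $Z+\lambda$ if $\lambda+Z<-v$, and equals $-v$ otherwise. It is 1-Lipschitz in $\lambda$ and at most $|Z|+\lambda$ in modulus, so we may differentiate under the expectation. Both $\lambda-Z$ and $\lambda+Z$ have density $\phi(s-\lambda)$. Hence, as in [7, Eq. (16)],
$$\frac12\frac{\partial r}{\partial\lambda}(v,\lambda)=\int_{-\infty}^{v}s\,\phi(s-\lambda)\,ds+\int_{-\infty}^{-v}s\,\phi(s-\lambda)\,ds .$$
Summing over the coefficients gives
$$\frac N2\,(\mathrm ER)'(\lambda)=\int_{\mathbb R}s\,n(s)\,\phi(s-\lambda)\,ds=e^{-\lambda^2/2}\Lambda'(\lambda).$$

As a positive mixture of exponentials, $\Lambda$ is strictly convex. We have $\Lambda'(0)=-2\sum_i\phi(v_i)<0$. Also $\Lambda(\lambda)\to\infty$, because $n\ge1$ on $(0,\max_i|v_i|)$. So $\Lambda'$ and $(\mathrm ER)'$ change sign exactly once, from negative to positive. □

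### 3.2 Two inequalities

**Lemma 2** *For $0<t\le\lambda^*$ and every real $s$,*
$$n(s)\,\mathrm P(Z\ge t-s)<Ne^{-t^2/2}. \tag{4}$$
*For every $t\ge1$,*
$$N\phi(\lambda^*+1)\le t^2S\,\phi\big((\lambda^*-t)_+\big)+(2\lambda^*+1)\,n(t). \tag{5}$$

**Proof:** Since $n$ is non-increasing,
$$N=\Lambda(0)>\Lambda(t)\ge e^{t^2/2}\,n(s)\,\mathrm P(t+Z\le s),$$
which is (4). Next, (3) and $n(-s)\ge N$ for $s>0$ give
$$\int_0^\infty2s\,n(s)\phi(s-\lambda^*)\,ds=\int_0^\infty2s\,n(-s)\phi(s+\lambda^*)\,ds\ge N\phi(\lambda^*+1),$$
where the last step keeps only $0<s<1$.

Split the first integral at $t$. On $[0,t]$, use
$$\phi(s-\lambda^*)\le\phi\big((\lambda^*-t)_+\big),\qquad \int_0^t2s\,n(s)\,ds=\sum_i\min(v_i^2,t^2)\le t^2S .$$
On $[t,\infty)$, use $n(s)\le n(t)$ and $2\mathrm E(\lambda^*+Z)_+\le2\lambda^*+1$. This gives (5). □

**Corollary 1** *We always have*
$$\lambda^*\ge\sqrt{2\log(N/S)}-3 .$$
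*If $\|\boldsymbol v\|^2>2S\log(2N)$, then also $\lambda^*<\sqrt{2\log(2N)}$.*

**Proof:** Take $t=1$ in (5). Since $n(1)\le S$ and $\phi\le1$, we get $N\phi(\lambda^*+1)\le2S(\lambda^*+1)\le2Se^{\lambda^*}$. Therefore
$$2\log(N/S)\le(\lambda^*+1)^2+2\lambda^*+\log(8\pi)\le(\lambda^*+3)^2 .$$

Now let $u=\sqrt{2\log(2N)}>1$, and suppose that $\lambda^*\ge u$. Then (4) with $s=t=u$ gives $n(u)<1$. So all $|v_i|\le u$, and hence $\|\boldsymbol v\|^2\le u^2S$. □

## 4 The asymptotic behavior for piecewise polynomials

**Theorem 1** *If $f$ consists of finitely many polynomial pieces of degree less than $p$, then for $N\to\infty$,*
$$\lambda^*=\sqrt{2\log N}\,\sigma+O(1).$$
*In particular, $\lambda^*\sim\sqrt{2\log N}\,\sigma$.*

**Proof:** All regular coefficients vanish, so $S=O(\log N)$. By (2), both bounds of Corollary 1 apply for large $N$, and both equal $\sqrt{2\log N}+O(1)$. □

## 5 From piecewise polynomials to piecewise smooth signals

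### 5.1 Piecewise Lipschitz functions

**Definition 1** *Let $\alpha>0$. A function $f$ is piecewise Lipschitz $\alpha$ if finitely many break points, including $0$ and $1$, divide $[0,1]$ into open intervals with the following property. There is a constant $K$ such that each $x$ in such an interval $I$ has a polynomial $p_x$ of degree less than $\alpha$ with*
$$|f(t)-p_x(t)|\le K|t-x|^\alpha\qquad\text{for all }t\in I.$$

Allowing any fixed higher degree gives the same class. The $p_x$ are uniformly bounded on $I$, so their coefficients are bounded too, and powers $(t-x)^m$ with $m\ge\alpha$ can be absorbed into $K$.

We write
$$\gamma=\frac1{2\alpha+1},\qquad\beta=1-\gamma,$$
so that the value in (1) is $\tau=\sqrt{2\beta\log N}\,\sigma$.

**Theorem 2** *Let $f$ be piecewise Lipschitz $\alpha$, with $\alpha\le p$, and let $N\to\infty$.*

*(a) For large $N$,*
$$\tau-O(1)\le\lambda^*\le\sqrt{2\log(2N)}\,\sigma .$$

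*(b) The equivalence $\lambda^*\sim\tau$ holds if and only if*
$$\#\{i:|v_i|>c\tau\}\ge N^{\gamma-o(1)}\qquad\text{for each fixed }c\in(0,1). \tag{6}$$

**Proof:** (a) Consider a regular coefficient at level $j$, and a point $x$ of its interval. Subtracting $p_x$ from $f$ leaves the coefficient unchanged. The remainder is $O(2^{-j\alpha})$ at the $O(N2^{-j})$ grid points of the interval. The row has norm one, so the Cauchy–Schwarz inequality gives the classical estimate $v_i^2\le CN2^{-j(2\alpha+1)}$. Consequently,
$$S\le O(\log N)+\sum_{2^j\le N^\gamma}L2^j+\sum_{2^j>N^\gamma}LCN2^{-2j\alpha}=O(N^\gamma).$$
Now apply (2) and Corollary 1.

(b) Assume (6). Suppose that, for some $\delta\in(0,\frac12)$, we have $\lambda^*\ge(1+\delta)\tau$ for infinitely many $N$. Apply (4) with $t=(1+\delta)\tau$ and $s=(1-\delta)\tau$. Since $\mathrm P(Z\ge x)\ge\phi(x+1)$ for $x\ge0$, comparing exponents of $N$ gives
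$$\gamma-4\delta^2\beta\le1-(1+\delta)^2\beta .$$
This reduces to $2\delta\le3\delta^2$, which is false. So $\limsup\lambda^*/\tau\le1$, and (a) gives $\lambda^*\sim\tau$.

Conversely, assume $\lambda^*\sim\tau$, and apply (5) with $t=c\tau$. The left-hand side is $N^{\gamma+o(1)}$. The first term on the right is at most $N^{\gamma-(1-c)^2\beta+o(1)}$, which is negligible in comparison. Hence $n(c\tau)\ge N^{\gamma-o(1)}$. □

Part (a) contains the minimal growth claimed in [5]. If $N^{\gamma+o(1)}$ coefficients exceed $\lambda^*$, as is assumed there, then by (a) they also exceed $c\tau$ for large $N$. So (6) holds, and part (b) gives (1). This completes the proof of the results of [5].

### 5.2 How common is the equivalence?

Nothing above depends on this subsection. It shows that the constant in $\tau$ cannot be raised, and that (1) holds for almost every signal in the sense of prevalence [4]. Fraysse [3] has results of this type for the convergence rates of estimators. The construction with disjoint bumps is a standard one for minimax lower bounds [8].

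Here we assume that the transform comes from a compactly supported orthonormal multiresolution analysis, with wavelet $\psi$ and scaling function $\chi$. We use two standard facts [1]: $\sum_m\chi(t-m)=1$ almost everywhere, and the interior rows of $\tilde W$ have entries $\langle\psi_{j,k},\chi_{J,m}\rangle$.

**Theorem 3** *Let $\alpha\le p$. There is a Lipschitz $\alpha$ function $g$ such that, for every piecewise Lipschitz $\alpha$ function $f$, the signal $f+\varepsilon g$ satisfies (1) for almost every $\varepsilon\in\mathbb R$.*

**Proof:** Let $\psi$ be supported in $[-\ell,\ell]$. Choose a $C^\infty$ function $h$, supported in the same interval, with $\langle h,\psi\rangle=1$. Since $\sum j^{-2}<\infty$, for large $j_0$ there are sets $A_j$ of $\lfloor2^j/j^2\rfloor$ integers such that the intervals
$$2^{-j}[k-\ell-1,\,k+\ell+1],\qquad j\ge j_0,\quad k\in A_j,$$
are disjoint and lie in $[\frac14,\frac34]$. Put
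$$g(t)=\sum_{j\ge j_0}\sum_{k\in A_j}2^{-j\alpha}h(2^jt-k).$$

Let $q=\lceil\alpha\rceil-1$. The series converges in $C^q$. The $q$th derivatives of its terms have a common Hölder constant for the exponent $\alpha-q$, and any two points meet at most two supports. So $g^{(q)}$ is Hölder with that exponent, and $g$ is Lipschitz $\alpha$ by Taylor's formula.

For given $N$, let $j$ be the largest level with $\sqrt N2^{-j(\alpha+1/2)}\ge J^2$. Then $\#A_j=N^{\gamma-o(1)}$, and $d=J-j\to\infty$. For large $N$ and $k\in A_j$, the row $(j,k)$ meets only its own bump, so
$$v_{j,k}(g)=\sqrt N2^{-j(\alpha+1/2)}\langle h_d,\psi\rangle,\qquad h_d(t)=\sum_mh(2^{-d}m)\,\chi(2^dt-m).$$
In the projection model, $h_d$ is replaced by $h$. Since $h$ is smooth and the translates of $\chi$ sum to one, $\|h_d-h\|_2=O(2^{-d})$. In both models, therefore, $v_{j,k}(g)\ge J^2/2$ for large $N$.

For each $k\in A_j$, the values $\varepsilon$ with $|v_{j,k}(f)+\varepsilon v_{j,k}(g)|\le\tau$ form an interval of length at most $4\tau/J^2$. By Markov's inequality, the set of $\varepsilon$ that lie in more than half of these intervals has measure at most $8\tau/J^2=O(J^{-3/2})$. This is summable in $J$. By the Borel–Cantelli lemma, for almost every $\varepsilon$ and all large $N$, at least $\frac12\#A_j$ coefficients of $f+\varepsilon g$ exceed $\tau$ in modulus. So (6) holds, and Theorem 2 applies. □

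## 6 Conclusion

The minimum risk threshold minimizes $e^{\lambda^2/2\sigma^2}$ times the expected number of surviving coefficients, and this product is convex in $\lambda$. Comparing it with its value at zero bounds the threshold from above. Setting its derivative to zero bounds the threshold from below.

These two steps serve both classes of signals. They replace the expansion of the risk derivative at a zero coefficient, the analysis of the critical coefficient value, and the Mills ratio inequalities of [5]. They also need no prior assumption on the growth of $\lambda^*$.
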